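# A short hardness proof for the feasibility test in robust FSO network dimensioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust dimensioning of Free Space Optics (FSO) networks requires testing whether given link capacities carry the traffic whenever at most K links are degraded, where K is part of the input. Nace et al. proved this test NP-hard for undirected networks, assuming the unique games conjecture. Their proof combines a flow exchange procedure with a hardness theorem on uncertain traffic. We give a short, unconditional proof that starts from the clique problem and uses a single demand. It rests on the fact that a cut crosses a triangle twice or not at all. We also verify the transformation of Nace et al. in a few lines, and extend the hardness result to full-duplex links and to any fixed positive rational failure ratio shared by all links.

**Keywords:** Resilient networks, free space optics, multiple link failures, network interdiction, computational complexity.

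## 1. Introduction

This paper concerns networks in which several links can lose capacity at the same time, as FSO links do in bad weather. Nace et al. [1] dimension such networks by cut generation. Each iteration of their algorithm tests whether the current capacities suffice in every state with at most K degraded links.

The main theoretical result of [1] (Proposition 1 and its corollary, in Section 5 of that paper) has two parts. First, a separation problem for uncertain single-source traffic transforms polynomially to the separation problem for link failures. This is shown by exchanging segments of path-flows, one demand after another. Second, the feasibility test is NP-hard. This is deduced from a theorem of Chekuri et al. [2], which [1] quotes under the unique games conjecture. (A proof of the conjecture has since been announced [3]. We do not use it.)

With one demand and total failures, the test becomes the well studied problem of maximum flow interdiction. Its hardness was derived from the clique problem in [4], using a directed network with a node for every vertex and every edge of the input graph, and from minimum bisection in [5]. Paper [6] treats undirected networks by subdividing edges and bringing the deleted sets to a normal form.

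The closest work is that of Drange et al. [7, Section 3.1], whose result already implies that the test is hard without any conjecture. They start from cliques in regular graphs and, as we do, represent a clique by deleted links between the source and its vertices. Their proof examines an arbitrary cut and distinguishes cases according to the number of vertices it separates from the source. Our other ingredient, degree-dependent capacities that make a cut count induced edges, comes from Goldberg's densest subgraph algorithm [8].

The contribution of this paper is thus a simpler argument for a known result. We assemble the network from unit triangles, so that its throughput in every state can be read off one triangle at a time. Compared with [1], the hardness proof needs no flow exchange, no result of [2] and no conjecture. Compared with [7], it needs no regularity, no case analysis over cuts and no max-flow min-cut theorem: for each state we write down one flow and one cut. We take advantage of the failure-free links allowed in [1], and remove them afterwards in a separate step. We do not recover the restriction to capacities 1 and 2 obtained in [7].

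Section 2 specifies the problems, and Section 3 proves both parts of the result of [1]. Section 4 treats other link models, and Section 5 concludes.

## 2. Problem specification

### 2.1. Notation

We follow the model of [1, Section 5]. A network is an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$, possibly with parallel links. Link $e$ has a capacity $c(e)\ge 0$ and a failure ratio $\beta(e)\in[0,1]$. Demand $d\in\mathcal D$ asks for a flow of value $h(d)$ from its origin $o(d)$ to another node $t(d)$. All data are rational.

Flows may be split over any paths. The load of a link is the total flow on it, over all demands and both directions.

An integer $K$ with $1\le K\le|\mathcal E|$ is part of the input. A *state* $s\in\mathcal S(K)$ is a choice of at most $K$ degraded links. A degraded link has capacity $(1-\beta(e))c(e)$, and the other links keep capacity $c(e)$. The state is *feasible* if all demands can be routed simultaneously within these capacities. The routing may depend on the state.

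### 2.2. Problem formulation

Two decision problems are considered in [1].

**Problem DSPS/IN** (link failures): given $\mathcal G,c,\beta,\mathcal D,h$ and $K$, is every state in $\mathcal S(K)$ feasible?

**Problem DSPH/IN** (uncertain traffic): given a failure-free network $\mathcal G$ with capacities $c$, a set $\mathcal D$ of unit demands with a common origin, and an integer $K$ with $1\le K\le|\mathcal D|$, can every set of at most $K$ demands be routed?

Let $O(c,s)$ be the least total capacity that must be added in state $s$ to make it feasible. This is the optimum of linear program (11) in [1]. The *feasibility test* computes

$$W(c)=\max_{s\in\mathcal S(K)}O(c,s).$$

Both decision problems belong to coNP. A negative answer is certified by a state or by a set of demands, and the certificate is checked by linear programming.

The only hardness result we use is the NP-completeness of the following problem [9].

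**Problem CLIQUE:** given a simple graph $H$ and an integer $K$, does $H$ have $K$ pairwise adjacent vertices?

## 3. Computational complexity of the feasibility test

**Proposition 1:** DSPS/IN is coNP-complete. This holds even for simple graphs, a single demand, failure ratios in $\{0,1\}$, and polynomially bounded integer data.

*Proof.* Let $(H,K)$ be an instance of CLIQUE with $m$ edges. We may assume $K\ge2$ and $m\ge\binom K2$, since other instances are trivial. Add two nodes $o$ and $t$ to $H$ and use the following links.

| link | capacity | failure ratio |
|---|---|---|
| each edge $\{v,w\}$ of $H$ | $1$ | $0$ |
| $\{v,t\}$, for each vertex $v$ of $H$ | $\deg_H(v)$ | $0$ |
| $\{o,v\}$, for each vertex $v$ of $H$ | $2m$ | $1$ |

The capacities in the first two rows are exactly those obtained by giving each edge $\{v,w\}$ its own *triangle* $v,w,t$, with one unit of capacity on each side. The only demand goes from $o$ to $t$ and has volume

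$$h=2m-K(K-1)+1 .$$

The capacities in a state are determined by the set $F$ of vertices whose link to $o$ has failed, and $F$ can be any set of at most $K$ vertices of $H$. Call an edge of $H$ *dead* if both its ends lie in $F$, and *live* otherwise. Let $m(F)$ be the number of dead edges. We claim that the maximum flow from $o$ to $t$ equals

$$2\,\big(m-m(F)\big). \tag{1}$$

*The flow.* For each live edge $\{v,w\}$, choose an end $v\notin F$. Send one unit along $o,v,t$ and one unit along $o,v,w,t$. These two units use only the edge's own triangle and a surviving link at $o$, which is large enough for the entire flow.

*The cut.* All flow must enter the set $F\cup\{t\}$, and no surviving link at $o$ has an end in this set. The triangle of a dead edge lies inside the set. The triangle of a live edge has nodes both inside and outside, so exactly two of its sides cross. The capacity of the cut is therefore (1), which proves the claim.

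Hence the state is infeasible if and only if $2(m-m(F))<h$, that is, $m(F)\ge\binom K2$. As $|F|\le K$, this holds exactly when $F$ is a clique of size $K$. □

**Corollary:** The feasibility test is strongly NP-hard, even for a single demand.

*Proof.* The answer to DSPS/IN is positive exactly when $W(c)=0$. □

Since DSPH/IN belongs to coNP, Proposition 1 also shows that it transforms polynomially to DSPS/IN. Both parts of the result of [1] are thus proved.

The particular transformation used in [1] has a short verification too, independent of Proposition 1. It needs only flow decomposition [10, Section 3.5]: a flow with non-negative net inflow at every node other than $o$ is a sum of cycle-flows and of path-flows that bring each such node its net inflow from $o$.

**Proposition 2:** Take an instance of DSPH/IN with common origin $o$. Give its links failure ratio 0. For each demand $d$, add an extra link $\{o,t(d)\}$ with capacity 1 and failure ratio 1. Keep $K$ and all the unit demands. The resulting instance of DSPS/IN has the same answer.

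*Proof.* Let $F\subseteq\mathcal D$ be the set of demands whose extra links fail. It can be any set of at most $K$ demands, so it suffices to show that the state is feasible exactly when $F$ can be routed in the original network $\mathcal G$.

If $F$ can be routed in $\mathcal G$, send every other demand over its extra link.

Conversely, take a feasible routing, add up the flows of all demands, and erase the extra links. The net inflow at a node $v\ne o$ was the number of demands ending at $v$. It drops by at most one for each surviving extra link at $v$, so it remains at least the number of demands of $F$ ending at $v$. Decompose the remaining flow, and discard the cycles and any surplus. This routes $F$ in $\mathcal G$. □

## 4. Modifications and extensions

This section is not needed for the result of [1]. It carries the proof over to the settings in which that paper applies its algorithm.

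### 4.1. Bi-directed and directed links

A bi-directed (full-duplex) link offers its capacity separately in each direction, and both directions are degraded together. The flow in the proof of Proposition 1 remains feasible in this model. The cut bound also remains valid, since only one direction of each crossing link enters $F\cup\{t\}$. Thus Proposition 1 and the Corollary hold for bi-directed links.

They hold for directed links as well. Direct the links at $o$ away from $o$ and the links at $t$ towards $t$, and replace each edge of $H$ by two opposite arcs of capacity 1. The same flow and cut give (1).

### 4.2. A common failure ratio

The K-sets in the numerical studies of [1] give every link the same failure ratio, 0.25. This restriction does not make the test easy.

**Proposition 3:** For every fixed rational $b\in(0,1]$, DSPS/IN is coNP-complete for a single demand and $\beta(e)=b$ on all links. This holds in both the undirected and the bi-directed model.

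*Proof.* We modify the network of Proposition 1 in two steps. Let $n$ be the number of vertices of $H$, and put $a=2m(1-b)/b$.

First, add $a$ to the capacity of every link at $o$ or $t$, give the links at $o$ failure ratio $b$, and raise the demand to $h+na$. A degraded link at $o$ now retains capacity $(1-b)(2m+a)=a$. The flow constructed earlier gains $a$ units on each path $o,v,t$. The cut gains $na$ too, since for each $v$ it contains exactly one of the links $\{o,v\}$ and $\{v,t\}$. So the maximum flow is

$$na+2\,\big(m-m(F)\big).$$

This is one less than the demand if $F$ is a clique of size $K$, and at least one more than the demand otherwise.

Second, put $q=\lceil K(m+a)\rceil$. Replace each link $e$ not incident to $o$ by $q$ two-link paths through new nodes. Give the new links failure ratio $b$ and capacity $c(e)/q$. Since $c(e)\le m+a$, this capacity is at most $1/K$. When none of the $q$ paths is degraded, together they are equivalent to $e$. The network has polynomial size because $b$ is fixed.

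If $H$ has a clique of size $K$, degrading its $K$ links at $o$ still gives an infeasible state. If $H$ has none, consider any state. Take the flow of the first step for the corresponding set $F$, and spread it evenly over the new paths. At most $K$ of these paths contain a degraded link, and each carries at most $1/K$. Dropping all path-flows that use them loses at most one unit, so the demand is still met. □

## 5. Concluding remarks

The hardness of the feasibility test follows from identity (1): cutting a set of vertices off from the source costs two units of throughput for each edge inside the set. Finding the worst state therefore amounts to finding a densest subgraph on $K$ vertices.

It is essential that $K$ is part of the input, since for fixed $K$ the test consists of polynomially many linear programs. As in [1], the results concern testing given capacities. They do not settle whether finding the cheapest feasible continuous capacities is NP-hard.
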